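# How Much Slack Does Recursive Risk Optimization Need? A Sharp Threshold for Mean-Semideviation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For semideviation order $p>1$, the convergence theory of the $\textit{MESSAGE}^p$ algorithm (Kalogerias and Powell, 2018) requires a risk regularizer that is bounded away from zero. The classical mean-upper-semideviation is therefore covered only after a positive *slack* is added, which changes the objective. We determine how fast this slack can be removed. We consider bounded Lipschitz convex costs with differentiable mean on compact convex sets, and slack $n^{-\kappa}$. The stepsizes for the decision, the mean and the $p$-th moment are $n^{-\tau_1},n^{-\tau_2},n^{-\tau_3}$, where $1/2<\tau_1\le1$ and $0<\tau_2,\tau_3<\tau_1$. For the mean-upper-semideviation of any order $p>1$, we prove the following.

- The algorithm approaches the optimal set almost surely on every such problem **if and only if $\kappa\le\tau_3/(p-1)$**.
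- Beyond this threshold, it can remain bounded away from the optimum with probability arbitrarily close to one. Depending on $\kappa$, this happens for a smooth strongly convex scalar cost, or for a newsvendor with Beta demand. The newsvendor also covers zero slack.
- The failure requires a riskless decision. It disappears, for every finite $\kappa$, if the decision update uses the newly updated moment estimate.
- For $p>3$ and $\tau_3\le\tau_2$, no universally consistent tuning has mean squared error $o(n^{-2\tau_3/(p-1)})$ on all strongly convex problems. For $p\ge5$, this excludes the $O(n^{-1/2})$ rate known for a fixed slack.

**Keywords.** Risk-Averse Optimization, Mean-Upper-Semideviation, Compositional Optimization, Stochastic Approximation, Nonconvergence, Self-Normalization.

## 1 Introduction

Kalogerias and Powell (2018), hereafter KP, introduced the risk measures
$$\rho(Z)=\mathbb E Z+c\,\|\mathcal R(Z-\mathbb E Z)\|_{\mathcal L_p},$$
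where $\mathcal R$ is a *risk regularizer*. They also proposed $\textit{MESSAGE}^p$, a stochastic approximation scheme whose three levels run in parallel, and proved its pathwise convergence together with several rates.

For $p>1$, these results rely on their condition **C4**, under which $\mathcal R$ is bounded away from zero on the range of possible deviations. The standard choice $\mathcal R=(\cdot)_+$ violates it. KP (Section 4.4.1) suggest using $\mathcal R+\eta$ instead. They note that the slack $\eta$ should balance stability against accuracy, but do not quantify this balance.

To solve the original problem in one recursive run, it is natural to let the slack tend to zero. We determine exactly which polynomial schedules allow this. Under the boundedness and stepsize assumptions of Section 2, our contributions are as follows.

1. We prove that slack $n^{-\kappa}$ is safe whenever $\kappa(p-1)\le\tau_3$. If no decision is riskless, no slack is needed. These results use neither KP's smoothness condition **C3** nor any ordering of the two tracking stepsizes (Theorem 2).
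2. We show that every larger $\kappa$ fails for $\mathcal R=(\cdot)_+$, and for every regularizer that vanishes to finite order at zero (Theorems 3 and 4). This includes all stepsize exponents proposed by KP for $p>1$.
3. We show that changing one time index in the algorithm makes even a stretched-exponentially small slack safe (Theorem 2).
4. For $\mathcal R=(\cdot)_+$, $p>3$ and $\tau_3\le\tau_2$, we deduce a lower bound on the rate of every universally consistent tuning of the original algorithm (Corollary 1).

### 1.1 Slack and Riskless Decisions

A decision is *riskless* if its semideviation is zero. Producing enough to meet every possible demand is one example. At such a decision, the $p$-th root in $\rho$ has infinite slope.

One might expect this singularity to matter only when the optimum is riskless. Our examples show that a *suboptimal* riskless decision can hold the algorithm back forever, although the objective is convex.

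***Relation to the Literature:*** $\textit{MESSAGE}^p$ descends from the compositional methods of Wang et al. (2017) and Yang et al. (2018). Several later treatments of orders above one keep a fixed positive regularization, either in $\mathcal R$ (Kalogerias and Powell, 2019) or under the root (Ruszczyński, 2020; Balasubramanian et al., 2020). Zhang and Lan (2020) obtain optimal rates for compositions of convex layers, which cover $p=1$ but not the concave root.

The closest work is that of Jia et al. (2024). They identify the singular root as an obstacle to existing compositional analyses. They then solve the unregularized problem by a different method, based on lifting and bisection, and prove oracle lower bounds. Those bounds, like the ones of Duchi and Namkoong (2021), concern worst-case sample size. They do not decide whether the recursion converges on a fixed problem. To our knowledge, neither its failure nor a threshold for a vanishing slack has been established before.

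### 1.2 The Origin of the Threshold

The following heuristic guides the proofs. Near a riskless decision, costs above the mean are rare. After about $n^{\tau_3}\log n$ iterations without one, the moment estimate falls to its floor $\eta_n^p$. The next large cost then receives a weight of order $\eta_n^{-(p-1)}$. The average weight per iteration can therefore reach
$$n^{\kappa(p-1)-\tau_3}/\log n .$$
The weights in the dual representation of a semideviation, by contrast, have mean at most one. When the displayed quantity diverges, rare events can overpower the descent direction.

Two facts make this rigorous. First, a pathwise logarithmic inequality shows that no pattern of samples does more damage than the one just described. Second, the damage can be sustained forever on one fixed problem, even though each large step disturbs both tracking levels.

***Relation to the Literature:*** Reddi et al. (2018) used rare gradients, forgotten by a moving average, to show that Adam can fail; see also Kar (2026). There, a normalizer containing the current sample *underweights* rare events, and delaying the normalizer is a proposed remedy (Zhou et al., 2019). Here, the delayed normalizer *overweights* them, and including the current sample is the remedy.

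Telescoping the logarithm of a moving average is a standard device for adaptive methods (Ward et al., 2019; Défossez et al., 2022). We use it to recover, on average, the dual constraint of the semideviation (Shapiro et al., 2014).

### Organization of the Paper

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The longer proofs are in Section 5 (Appendix).

### Notation & Definitions

Throughout, $p>1$, $q=p/(p-1)$ and $c\in(0,1]$. The Euclidean projection onto $\mathcal X$ is $\Pi_{\mathcal X}$. The letter $C$ denotes a finite constant that may change from line to line.

## 2 Problem Setting & Preliminaries

A risk regularizer $\mathcal R:\mathbb R\to[0,\infty)$ is convex, nondecreasing and $1$-Lipschitz. Let $\mathcal R'\in[0,1]$ be any selection of its subdifferential.

**Definition 1 (Admissible Problems).** A problem $(\mathcal X,F,W)$ is *admissible* if:

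- $\mathcal X$ is a nonempty compact convex subset of a Euclidean space;
- every $F(\cdot,w)$ is convex, and $F$ and a chosen subgradient $\nabla F$ are measurable and uniformly bounded for $x\in\mathcal X$ and $w$ in the range of $W$;
- $s(x)=\mathbb E\,\nabla F(x,W)$ is continuous on $\mathcal X$.

The last condition follows from KP's differentiability condition **P1** by dominated convergence. Write
$$S(x)=\mathbb EF(x,W),\qquad D(x,y)=\mathbb E\,\mathcal R(F(x,W)-y)^p,\qquad D(x)=D(x,S(x)).$$
The objective $\phi=S+cD^{1/p}$ is continuous, and it is convex by KP's Corollary 1. Its minimum over $\mathcal X$ is $\phi_*$, attained on $\mathcal X^*$. A decision $x$ is *riskless* if $D(x)=0$.

Let $W_n,W_n'$ be independent copies of $W$. Starting from $x_2\in\mathcal X$, $y_2\in\mathbb R$ and $z_2>0$, the $\textit{MESSAGE}^p$ algorithm with slack $\eta_n$ computes, for $n\ge2$,
$$\delta_n=F(x_n,W_n)-y_n,\qquad r_n=\mathcal R(\delta_n)+\eta_n,\qquad \lambda_n=(r_n^p/z_n)^{1/q},\tag{1}$$
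$$g_n=\nabla F(x_n,W_n)+c\lambda_n\mathcal R'(\delta_n)\big[\nabla F(x_n,W_n)-\nabla F(x_n,W_n')\big],$$
and updates
$$\begin{aligned}
y_{n+1}&=(1-\beta_n)y_n+\beta_nF(x_n,W_n'),\\
z_{n+1}&=(1-\gamma_n)z_n+\gamma_nr_n^p,\\
x_{n+1}&=\Pi_{\mathcal X}(x_n-\alpha_ng_n).
\end{aligned}$$
This is KP's Algorithm 1 with regularizer $\mathcal R+\eta_n$. Its *self-normalized variant* replaces $z_n$ by $z_{n+1}$ in (1).

**Assumption 1 (Stepsizes and Slack).** Throughout, $\alpha_n=n^{-\tau_1}$, $\beta_n=n^{-\tau_2}$ and $\gamma_n=n^{-\tau_3}$, with
$$1/2<\tau_1\le1,\qquad 0<\tau_2<\tau_1,\qquad0<\tau_3<\tau_1 .$$
Unless stated otherwise, $\eta_n=n^{-\kappa}$ with $\kappa\in(0,\infty]$, where $\kappa=\infty$ means zero slack. We put $\bar\kappa=\kappa(p-1)$.

Starting at $n=2$ keeps $\gamma_n<1$, and hence $z_n>0$. The exponents above include KP's region for pathwise convergence, which is $7/8<\tau_1\le1$, $3/4<\tau_2<2\tau_1-1$, $1/2<\tau_3<2\tau_2-1$.

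Our negative results concern the following regularizers, among them $(\cdot)_+$.

**Assumption 2 (Finite-Order Zero).** $\mathcal R(0)=0$, and $\mathcal R(t)\ge at^\mu$ on $[0,1]$ for some $a>0$ and $\mu\ge1$.

**Definition 2 (Universal Consistency).** A tuning is *universally consistent* if $\operatorname{dist}(x_n,\mathcal X^*)\to0$ almost surely, for every admissible problem and every initial point.

## 3 The Slack Threshold

**Theorem 1 (Sharp Threshold).** Under Assumptions 1 and 2, $\textit{MESSAGE}^p$ is universally consistent if and only if
$$\boxed{\ \kappa\le\frac{\tau_3}{p-1}\ }.$$

*Proof of Theorem 1.* Combine Theorems 2(i), 3 and 4 below. ∎

### 3.1 Pathwise Consistency

**Theorem 2 (Consistency | Any Regularizer).** Let Assumption 1 hold, and take any risk regularizer, admissible problem and initial point. Then $\operatorname{dist}(x_n,\mathcal X^*)\to0$ almost surely in each of the following cases.

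- **(i)** The algorithm is $\textit{MESSAGE}^p$, and $\bar\kappa\le\tau_3$.
- **(ii)** The algorithm is $\textit{MESSAGE}^p$, $\kappa\in(0,\infty]$ is arbitrary, and $\mathcal X$ contains no riskless decision.
- **(iii)** The algorithm is the self-normalized variant, and $\eta_n\downarrow0$ is any sequence with $\eta_n\ge\exp(-n^\nu)$ for large $n$, where $0<\nu<\tau_1-\tau_3$.

*Proof of Theorem 2.* See Section 5.1 (Appendix). ∎

If $\mathcal R(0)>0$, Jensen's inequality gives $D(x)\ge\mathcal R(0)^p$, so case (ii) always applies. Case (iii) shows that the polynomial threshold comes from running the last two levels in parallel.

Theorem 2 does not contain KP's convergence theorem. KP allow unbounded subgradients and feasible sets, and obtain convergence to a single optimal point.

### 3.2 Two Traps

Just beyond the threshold, smoothness and strong convexity do not prevent failure.

**Theorem 3 (Trap | Smooth, Strongly Convex Cost).** Let Assumptions 1 and 2 hold, with $\tau_3<\bar\kappa\le\tau_1$. For every $\epsilon>0$, there are an admissible scalar problem and an initial point such that every $F(\cdot,w)$ is $C^\infty$ with $1/2\le F''\le3/2$, the optimal set is $\{0\}$, and $\textit{MESSAGE}^p$ satisfies
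$$\mathbb P(x_n>1\text{ for all }n)\ge1-\epsilon .$$

*Proof of Theorem 3.* See Section 5.3 (Appendix). ∎

For smaller slack, the newsvendor cost of KP's Section 3.5 suffices. Fix $K>1$, and let
$$F(x,W)=x+K(W-x)_+,\qquad\mathcal X=[0,b],\qquad\mathbb P(W>w)=(1-w)^M\quad(0\le w\le1).$$

**Theorem 4 (Trap | Newsvendor).** Let Assumptions 1 and 2 hold, with $\tau_1<\bar\kappa\le\infty$. Take $M\ge1$ so large that $\sigma=\tau_1/(M+1)$ satisfies
$$\tau_1-\sigma>\max\{\tau_2,\tau_3,1/2\},\qquad\bar\kappa>\tau_1+(\mu p-1)\sigma.\tag{2}$$
Then $\mathcal X^*\subset[0,1)$, but $\textit{MESSAGE}^p$ started at $(x_2,y_2,z_2)=(b,b,1)$ satisfies
$$\lim_{b\to\infty}\mathbb P\Big(\liminf_{n\to\infty}x_n\ge1\Big)=1 .$$

*Proof of Theorem 4.* See Section 5.4 (Appendix). ∎

For instance, with zero slack and KP's sample exponents $(1,0.9,0.7)$, Beta$(1,10)$ demand works for every $p>1$.

In both theorems, Fatou's lemma shows that the expected suboptimality does not tend to zero. Iterate smoothing does not help, because averages of trapped iterates also have lower limit at least one.

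### 3.3 The Cost of Consistency

A slack large enough to avoid the traps slows the algorithm on problems that contain no trap.

**Proposition 1 (Slack Bias).** Let Assumption 1 hold, with $\mathcal R=(\cdot)_+$ and $\kappa<\tau_2/2$. There are an admissible scalar problem with strongly convex quadratic costs, and an initial point, for which $\textit{MESSAGE}^p$ satisfies
$$\limsup_{n\to\infty}n^{2\kappa}\,\mathbb E|x_n-x^*|^2>0 .$$

*Proof of Proposition 1.* See Section 5.5 (Appendix). ∎

**Corollary 1 (Rate Lower Bound | Strongly Convex Case).** Let Assumption 1 hold, with $\mathcal R=(\cdot)_+$, $p>3$ and $\tau_3\le\tau_2$. On the problem of Proposition 1, every universally consistent tuning of $\textit{MESSAGE}^p$ satisfies
$$\limsup_{n\to\infty}n^{2\tau_3/(p-1)}\,\mathbb E|x_n-x^*|^2>0 .$$

*Proof of Corollary 1.* Theorem 1 gives $\kappa\le\tau_3/(p-1)<\tau_2/2$. Apply Proposition 1. ∎

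KP obtain the rate $O(n^{-1/2})$ under **C4**, using exponents $(1,3/4,1/2)$. With those exponents and a universally consistent vanishing slack, the rate is at best $n^{-1/(p-1)}$ for $p>3$. For $p\ge5$, no exponents covered by the corollary recover $O(n^{-1/2})$.

## 4 Conclusion

Under Assumptions 1 and 2, the consistency of $\textit{MESSAGE}^p$ extends to the unregularized risk measure exactly up to slack exponent $\tau_3/(p-1)$. The obstruction is the combination of riskless decisions with a delayed moment estimate. The lower bounds concern this recursion, and Theorem 2(iii) shows that a small modification avoids the traps. We do not know whether the modified algorithm is universally consistent with exactly zero slack.

## 5 Appendix: Proofs

### 5.1 Proof of Theorem 2

The sequences $|y_n|$, $r_n$ and $z_n$ are bounded above by deterministic constants. Put $\nu=0$ in cases (i) and (ii), and choose
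$$\max\{\tau_2,\tau_3+\nu\}<\tau<\tau_1 .$$
Partition the time indices into consecutive blocks $I_k=[n_k,n_k+\ell_k)$, where $\ell_k=\lceil n_k^\tau\rceil$. Within a block, each stepsize is constant up to a factor $1+o(1)$. Moreover, $\ell_k\alpha_{n_k}\to0$, while $\ell_k\beta_{n_k}$ and $\ell_k\gamma_{n_k}$ grow polynomially.

Write $\langle\cdot\rangle$ for the average over $I_k$. All $o(1)$ terms in this subsection are almost sure, and uniform within a block.

We use two consequences of the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Let $\xi_n$ be martingale differences.

- **M1.** If $|\xi_n|\le C\gamma_n^{-1/2}$, then $\langle\xi\rangle=o(1)$.
- **M2.** Suppose $|\xi_n|\le C$, $e_2=0$ and $e_{n+1}=(1-\beta_n)e_n+\beta_n\xi_n$. Then $e_n\to0$. Indeed, the weights of the $\xi_i$ in $e_n$ sum to at most one and are each at most $C\beta_n$, so their squares sum to at most $C\beta_n$. The same holds with $\gamma_n$.

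Define noise-free versions of the trackers, with the same initial values, by
$$\bar y_{n+1}=(1-\beta_n)\bar y_n+\beta_nS(x_n),\qquad\bar z_{n+1}=(1-\gamma_n)\bar z_n+\gamma_nD(x_n,\bar y_n).$$
The conditional mean of $r_n^p$ is $D(x_n,y_n)+O(\eta_n)$, and $D$ is Lipschitz on bounded sets. Hence **M2** gives
$$y_n=\bar y_n+o(1),\qquad z_n=\bar z_n+o(1).\tag{3}$$

**Lemma 1 (Positivity without Slack).** In case (ii), $\liminf z_n>0$ almost surely.

*Proof of Lemma 1.* By compactness and monotonicity, there are $t,\zeta_0>0$ such that $D(x,y)\ge\zeta_0$ whenever $y\le S(x)+t$. Call $n$ *good* if $\bar y_n\le S(x_n)+t$.

The sum $\sum_{n\in I_k}\beta_n(\bar y_n-S(x_n))$ telescopes and is bounded. Therefore $\langle\bar y_n-S(x_n)\rangle=o(1)$. Since these differences are bounded, there is $\theta\in(0,1)$ such that a fraction at least $2\theta$ of every late block is good.

Split such a block into pieces of length $\lfloor1/\gamma_{n_k}\rfloor$. Some full piece has a good fraction at least $\theta$. Let $n$ be its last good index. Each earlier good index of the piece contributes at least $(e^{-1}-o(1))\gamma_{n_k}\zeta_0$ to $\bar z_n$. Thus $\bar z_n\ge\zeta:=\theta\zeta_0/4$.

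Now let $n$ be any sufficiently late good index with $\bar z_n\ge\zeta$. By (3), $z_n\ge\zeta/2$. Consequently, $\lambda_n\le C$ and $|S(x_{n+1})-S(x_n)|\le C\alpha_n\le t\beta_n$. It follows that
$$\bar y_{n+1}-S(x_{n+1})\le(1-\beta_n)t+\beta_nt=t,\qquad\bar z_{n+1}\ge(1-\gamma_n)\zeta+\gamma_n\zeta_0\ge\zeta .$$
Induction and (3) complete the proof. ∎

Put $u_n=r_n^p/z_n$ and $\tilde\lambda_n=\lambda_n\mathbf 1\{u_n\le\gamma_n^{-1/2}\}$. The threshold enters in the next lemma.

**Lemma 2 (Dual Feasibility on Average).** In all three cases,
$$\langle\tilde\lambda^q\rangle\le1+o(1),\qquad\langle\lambda-\tilde\lambda\rangle=o(1).$$

*Proof of Lemma 2.* Induction gives $z_n\ge\min\{z_2,\eta_n^p\}$. Using Lemma 1 in case (ii), we get $\log(z_{n_{k+1}}/z_{n_k})\le o(\ell_k\gamma_{n_k})$ in every case. Set
$$\psi_n=\frac{\log(1+\gamma_nu_n)}{\gamma_n}\ge\frac{u_n}{1+\gamma_nu_n}.$$
We have $z_{n+1}/z_n=1-\gamma_n+\gamma_nu_n\ge(1-\gamma_n)(1+\gamma_nu_n)$. Taking logarithms and summing over the block yields
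$$\langle\psi\rangle\le1+o(1).\tag{4}$$
If $u_n\le\gamma_n^{-1/2}$, then $\lambda_n^q\le(1+o(1))\psi_n$ for both algorithms. This proves the first claim.

For the second, (4) shows that it suffices to prove $\lambda_n=o(\psi_n)$ whenever $u_n>\gamma_n^{-1/2}$. At such indices, $\psi_n\ge\gamma_n^{-1/2}/2\to\infty$.

In case (ii), there are only finitely many such indices. In case (iii), $\lambda_n^q=u_n/(1-\gamma_n+\gamma_nu_n)\le\psi_n/(1-\gamma_n)$, which suffices because $q>1$. In case (i), consider three ranges.

- If $u_n\le\gamma_n^{-1}$, then $\lambda_n\le(2\psi_n)^{1/q}$.
- If $\gamma_n^{-1}<u_n\le\gamma_n^{-1-1/p}$, then $\lambda_n\le\gamma_n^{-1+1/p^2}$, while $\psi_n\ge\gamma_n^{-1}/2$.
- If $u_n>\gamma_n^{-1-1/p}$, then $\psi_n\ge(\tau_3/p)\gamma_n^{-1}\log n$, while $\lambda_n\le C\eta_n^{-(p-1)}\le C\gamma_n^{-1}$.

In each range, $\lambda_n=o(\psi_n)$. ∎

**Tracking.** By Lemma 2, $\langle\|g\|\rangle=O(1)$. The path of the decisions over a block therefore has length $O(\ell_k\alpha_{n_k})=o(1)$. Both trackers forget their initial values within one block. Applying this to two consecutive blocks, first for $\bar y$ and then for $\bar z$, we obtain from (3)
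$$y_n=S(x_n)+o(1),\qquad z_n=D(x_n)+o(1).\tag{5}$$

**Descent.** In block $k$, let $x=x_{n_k}$, and let $x^*$ be its projection onto $\mathcal X^*$. Both are known at the start of the block. Put
$$a_n=\tilde\lambda_n\mathcal R'(\delta_n),\qquad\delta_n^*=F(x^*,W_n)-S(x^*).$$
The weight $a_n$ does not depend on $W_n'$, and $0\le a_n\le C\gamma_n^{-1/2}$. Lemma 2, **M1** and uniform continuity of $s$ give
$$\Gamma_k:=\langle g_n\cdot(x_n-x^*)\rangle=(1-c\langle a\rangle)\,s(x)\cdot(x-x^*)+c\langle a_n\nabla F(x_n,W_n)\cdot(x_n-x^*)\rangle+o(1).$$

Lemma 2 and Jensen's inequality imply $1-c\langle a\rangle\ge-o(1)$. We may therefore apply the subgradient inequality to both terms. Using (5), and then convexity of $\mathcal R$, we get
$$\begin{aligned}
\Gamma_k&\ge S(x)-S(x^*)+c\langle a_n(\delta_n-\delta_n^*)\rangle-o(1)\\
&\ge S(x)-S(x^*)+c\langle\tilde\lambda_n\mathcal R(\delta_n)\rangle-c\langle\tilde\lambda_n\mathcal R(\delta_n^*)\rangle-o(1).
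\end{aligned}$$
By Hölder's inequality, Lemma 2 and **M1**,
$$\langle\tilde\lambda_n\mathcal R(\delta_n^*)\rangle\le\langle\tilde\lambda^q\rangle^{1/q}\langle\mathcal R(\delta_n^*)^p\rangle^{1/p}\le D(x^*)^{1/p}+o(1).$$

Fix $\epsilon>0$. On late blocks with $D(x)\ge\epsilon$, (5) shows that $\tilde\lambda_n=\lambda_n$. Together with **M1**, it gives
$$\langle\tilde\lambda_n\mathcal R(\delta_n)\rangle=D(x)^{-1/q}\langle r^p\rangle+o(1)=D(x)^{1/p}+o(1).$$
On the other blocks, the left side is nonnegative, and hence at least $D(x)^{1/p}-\epsilon^{1/p}$. Since $\epsilon$ is arbitrary, $\Gamma_k\ge\phi(x)-\phi_*-o(1)$.

Finally, let $A_k=\ell_k\alpha_{n_k}$ and $V_k=\operatorname{dist}(x_{n_k},\mathcal X^*)^2$. Projections are nonexpansive, and $\sum_{I_k}\alpha_n^2\|g_n\|^2\le(\sum_{I_k}\alpha_n\|g_n\|)^2=o(A_k)$. Therefore
$$V_{k+1}\le V_k-2A_k\big(\phi(x_{n_k})-\phi_*-o(1)\big).$$
For large $k$, compactness shows that $V_k\ge\epsilon$ forces a decrease of at least $c_\epsilon A_k$, with $c_\epsilon>0$. Otherwise, $V_{k+1}\le\epsilon+o(1)$. Since $\sum A_k=\infty$, we conclude that $V_k\to0$. Movement within a block is $o(1)$, so the theorem follows. ∎

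### 5.2 Some Auxiliary Results

Both traps use costs of the form $F(x,W)=f(x)+B(x,W)$, with $B\ge0$. Writing $d_n=y_n-f(x_n)$, we have
$$\delta_n=B(x_n,W_n)-d_n,\qquad d_{n+1}=(1-\beta_n)d_n+\beta_nB(x_n,W_n')+f(x_n)-f(x_{n+1}).\tag{6}$$

**Lemma 3 (Small and Large Weights).** Under Assumption 2, the following hold.

- **(a)** If $B(x_{n-1},W_{n-1})=B(x_n,W_n)=0$ and $f(x_n)\le f(x_{n-1})$, then $\lambda_n\mathcal R'(\delta_n)\le\gamma_{n-1}^{-1/q}$.
- **(b)** If $\delta_n\ge t$ for some $t\in(0,1]$, then $\lambda_n\mathcal R'(\delta_n)\ge a^pt^{\mu p-1}z_n^{-1/q}$.

*Proof of Lemma 3.* For (a), if $\delta_n<0$, then $\mathcal R'(\delta_n)=0$. Otherwise, (6) gives $0\le\delta_n\le(1-\beta_{n-1})\delta_{n-1}$, so $r_n\le r_{n-1}$. Now use $z_n\ge\gamma_{n-1}r_{n-1}^p$.

For (b), use $r_n\ge\mathcal R(t)$ and $\mathcal R'(\delta_n)\ge\mathcal R(t)/t$. ∎

### 5.3 Proof of Theorem 3

**Construction.** Fix a nonnegative $C^\infty$ function $\chi$, supported in $[0,1]$, with $\chi\ge1$ and $\chi'\le-1$ on $[1/2,3/4]$. For $j\ge j_0$, where $j_0$ is large, define
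$$\Delta_j=\frac1{j(j+1)},\qquad h_j=e^{-\sqrt j},\qquad L_j=\lceil j^22^{j\tau_3}\rceil,\qquad B_j(x)=h_j\,\chi\Big(\frac{x-1-1/(j+1)}{\Delta_j}\Big).$$
The bump $B_j$ is supported in $H_j=[1+\frac1{j+1},1+\frac1j]$. Let $Z_j\subset H_j$ be the interval on which the argument of $\chi$ lies in $[1/2,3/4]$. There, $B_j\ge h_j$ and $B_j'\le-h_j$.

Let $W=j$ with probability $1/L_j$, for $j\ge j_0$, and let $W=0$ otherwise. With $B_0=0$, set
$$F(x,W)=x^2/2+B_W(x).$$
For large $j_0$, this defines a probability distribution, and $|B_j|,|B_j'|,|B_j''|\le1/2$. Also, $\phi(0)=0$ and $\phi(x)\ge x^2/2$.

Take $N=2^{j_0}$, $b=2/\prod_{n=2}^{N-1}(1-\alpha_n)$ and $\mathcal X=[0,b]$. Start from $(b,b^2/2,1)$, and write $f_n=x_n^2/2$. Constants below are independent of $j_0$ and $j$.

Until time $N$, no bump is met. Thus $x_N=2$, $y_n\ge f_n$ for $n\le N$, and $z_N\le1$. The ratio $\theta_n=y_n/f_n$ follows the recursion
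$$\theta_{n+1}=\frac{(1-\beta_n)\theta_n+\beta_n}{(1-\alpha_n)^2},\qquad\theta_2=1 .$$
This recursion does not involve $b$, and its solution tends to one because $\alpha_n=o(\beta_n)$. Hence $y_N\le3$ for large $j_0$.

Since $z_n\ge\eta_n^p$ and $\bar\kappa\le\tau_1$, we have $\alpha_n\lambda_n\le r_n^{p-1}$. Therefore
$$|x_{n+1}-x_n|\le2\alpha_n+C(\alpha_n+r_n^{p-1})h_i/\Delta_i\qquad\text{if }x_n\in H_i.\tag{7}$$
Outside the bumps, $x_{n+1}=(1-\alpha_n)x_n$. Induction now gives $x_n\le2$, $0\le y_n\le3$ and $r_n,z_n\le C$ for all $n\ge N$.

The next lemma shows that bump $j$ blocks the algorithm during the period $[2^j,2^{j+1}]$.

**Lemma 4 (Barrier).** Let $j\ge j_0$ and $m=2^j$. With probability at least $1-1/m$, there is no interval $[n_1,n_2]\subset[m,2m]$ throughout which $x_n\in Z_j$ and for which $x_{n_1}-x_{n_2}\ge\Delta_j/8$.

*Proof of Lemma 4.* Drop the index $j$. Let $\alpha,\beta,\gamma,\eta$ denote the values at time $m$. On $[m,2m]$, each stepsize is at least half this value. Note that $h$ and $\Delta$ are $m^{-o(1)}$.

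Call an interval $[n_1,n_2]\subset[m,2m]$ spent in $Z$ a *stay*. With $J_n=\mathbf 1\{W_n=j\}$ and $J_n'=\mathbf 1\{W_n'=j\}$, a step during a stay is
$$x_{n+1}=x_n-\alpha_nx_n+\alpha_n|B'(x_n)|\big[J_n+c\lambda_n\mathcal R'(\delta_n)(J_n-J_n')\big].\tag{8}$$
Outside an event of probability at most $2m/(j^2)!$, every run of $L$ steps starting in $[m,2m]$ contains at most $j^2$ indices with $J_n'=1$. Assume this from now on.

*Step 1: Downward movement is slow.* The bracket in (8) can be negative only if $J_n'=1$, $J_n=0$ and $\delta_n\ge0$. We claim that, at such a step with $n>n_1$,
$$\lambda_n\mathcal R'(\delta_n)\le\gamma^{-1/q}m^{o(1)}.$$
If $J_{n-1}=0$, this follows from Lemma 3(a).

If $J_{n-1}=1$, then necessarily $\delta_{n-1}\ge h/2$. Otherwise, $d_{n-1}>h/2$ and $r_{n-1}\le h$. Step $n-1$ would then have length $o(h)$ by (7), and (6) would give $\delta_n=-d_n<0$. Thus $z_n\ge\gamma_{n-1}\mathcal R(h/2)^p\ge\gamma m^{-o(1)}$, and the claim follows from $r_n\le C$.

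Since $j^2\gamma^{-1/q}m^{o(1)}=o(L)$, any $t$ consecutive steps of a stay, excluding its first step, satisfy
$$\sum(f_n-f_{n+1})_+\le C\alpha(t+L).\tag{9}$$
The first step has length $o(\Delta)$, by (7).

*Step 2: The mean tracker catches up.* Put $n_*=n_1+1+\lceil j^2/\beta\rceil$. By (9), $f_n\ge f_{n_1}-o(\Delta)$ up to time $\min\{n_*,n_2\}$. We may thus assume $n_2>n_*$.

Sum (6) over groups of $L$ steps. For $n_*\le n\le n_2$, this gives
$$d_n\le3e^{-j^2/2}+C(\beta j^2+\alpha L)\Big(1+\frac1{\beta L}\Big)\le h/2,\tag{10}$$
because the middle expression is polynomially small in $m$.

Define a comparison sequence by
$$v_{n_*}=\min\{y_{n_*},f_{n_*}\},\qquad v_{n+1}=(1-\beta_n)v_n+\beta_nf_n .$$
The inequality $y_{n+1}\ge(1-\beta_n)y_n+\beta_nf_n$ shows that $v_n\le y_n$. Applied on $(n_1,n_*)$, it also shows that $v_{n_*}\ge f_{n_1}-o(\Delta)$.

*Step 3: Large upward steps recur.* From $n_*$ on, divide time as follows. If $v_n\le f_n$, take one *idle* step, during which $v$ does not decrease. Otherwise, run a *trial* of $3L$ steps.

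A trial *succeeds* if its first index with $J_n=1$ lies in its middle third, and $J_n'=0$ at that index. Given the past, success has probability
$$(1-1/L)^{L+1}\big(1-(1-1/L)^L\big)\ge1/5 .$$
Take a union bound over $n_1$ and the first $m$ trials. Outside an event of probability $2m^2(4/5)^{j^2}$, there are never $j^2$ consecutive failures among them.

Consider a successful trial during the stay. Before its first index with $J_n=1$, $f_n$ decreases, so $y_n\ge v_n>f_n$ and $r_n=\eta_n$. At that index, therefore,
$$z_n\le Ce^{-j^2/2}+\eta^p\le2\eta^p,$$
while $\delta_n\ge h/2$ by (10). By (8) and Lemma 3(b), $f$ jumps upward by at least
$$\alpha m^{\bar\kappa-o(1)}\ge2\alpha\Lambda,\qquad\text{where }\Lambda=Lm^{(\bar\kappa-\tau_3)/2}.$$

*Step 4: Successes outweigh failures.* Let $e_n=v_n-f_n$. Then $e_{n_*}\le0$ and $e_{n+1}=(1-\beta_n)e_n+f_n-f_{n+1}$.

By (9), an idle step ends with $e\le C\alpha L$, and a trial increases $e_+$ by at most $C\alpha L$. If a successful trial starts with $e=O(j^2\alpha L)$, its jump makes $e$ negative, so it too ends with $e\le C\alpha L$. Induction gives $e_n\le Cj^2\alpha L$ on $[n_*,n_2]$.

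Put $\theta=\min\{1,\beta L\}$. For a trial starting at $n$, and $t\le3L$,
$$v_{n+t}-v_n=\sum_{i=n}^{n+t-1}\omega_i(f_i-v_n),\qquad\omega_i=\beta_i\prod_{l=i+1}^{n+t-1}(1-\beta_l).$$
The weights sum to at most $3\theta$, and $f_i-v_n\ge-Cj^2\alpha L$. Thus a trial, complete or not, lowers $v$ by at most $C\theta j^2\alpha L$.

In a completed successful trial, the last $L$ indices have $f_i-v_n\ge\alpha\Lambda$. Their weights sum to at least $1-e^{-\beta L/2}\ge\theta/3$. Such a trial therefore raises $v$ by at least $\theta\alpha\Lambda/4$, which exceeds the loss from $j^2$ failures.

Consequently, $v_{n_2}\ge v_{n_*}-Cj^4\alpha L$, and $f_{n_2}=v_{n_2}-e_{n_2}\ge f_{n_1}-o(\Delta)$. Since $x\ge1$ on $Z$, this gives $x_{n_1}-x_{n_2}\le o(\Delta)$. The two exceptional probabilities sum to less than $1/m$. ∎

**Completion of the proof.** With probability at least $1-2^{1-j_0}$, the conclusion of Lemma 4 holds for every $j\ge j_0$.

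During $[2^j,2^{j+1}]$, (7) bounds a step from $H_i$, $i\le j$, by $\Delta_i/100$. A step from above all the bumps has length at most $\Delta_j/100$. Hence a path starting above $Z_j$ can reach or pass its upper end only by a step from $H_j$. To get below $Z_j$, it must then descend by at least $\Delta_j/4-\Delta_j/50$ within one stay, which Lemma 4 excludes.

Since $x_N=2$ and $Z_j$ lies above $Z_{j+1}$, induction on $j$ gives $x_n\ge\min Z_j>1$ throughout $[2^j,2^{j+1}]$. Choose $j_0$ with $2^{1-j_0}\le\epsilon$. ∎

### 5.4 Proof of Theorem 4

For $x\ge1$, $\phi(x)=x$. For small $t>0$,
$$\phi(1-t)\le1-t+Kt(t^M+t^{M/p})<1 .$$
Thus $\mathcal X^*\subset[0,1)$. The problem is admissible because $W$ has a continuous distribution.

Use (6) with $f(x)=x$. Put $J_n=\mathbf 1\{W_n>x_n\}$ and $J_n'=\mathbf 1\{W_n'>x_n\}$, and call a step with $J_n=1$ a *stockout*. Almost surely,
$$x_{n+1}=\Pi_{\mathcal X}\Big(x_n-\alpha_n+K\alpha_n\big[J_n+c\lambda_n\mathcal R'(\delta_n)(J_n-J_n')\big]\Big).\tag{11}$$
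The first time $N$ at which $x_N<1$ is deterministic, and $N\ge b$.

Set $t_n=n^{-\sigma}\log n$. Since $M\sigma=\tau_1-\sigma>1/2$, the series $\sum t_n^{2M}$ converges. The following event therefore has probability tending to one as $b\to\infty$.

- **E0.** There is no $n\ge N$ for which both $W_n'$ and $\max\{W_{n-1},W_n\}$ exceed $1-2t_n$.

An *excursion* starts at $m\ge N$ if $x_{m-1}\ge1>x_m$. We show that, on **E0** and outside a further event of probability $m^{-2}$, it returns to $[1,b]$ before time $2m$ without going below $1-t_m$. Summing over $m\ge N$ then proves the theorem. All estimates are uniform in $b\le m$.

**Sample events.** Fix $\epsilon>0$ so small that (2) remains true with $\sigma+2\epsilon$ in place of $\sigma$. Let $\alpha,\beta,\gamma,t$ denote the values at time $m$, and put
$$L=\lceil(\beta^{-1}+\gamma^{-1})\log^2m\rceil,\qquad T=\lceil(t/\alpha)\log m\rceil,\qquad\varrho=m^{-\sigma-\epsilon},\qquad A=\lceil6/\epsilon\rceil .$$
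For large $m$, we have $T\le m$, $\alpha L=o(\varrho)$ and $t^ML\le m^{-\epsilon}$. Also, $t\le2t_n$ for $m\le n\le2m$.

A step $n\in[m,m+T)$ is *marked* if $\max\{W_n,W_n'\}>1-t$. A marked step is *defective* if either

- another step of $[m,m+T)$ among its $2L$ predecessors is marked, or
- $x_n\ge1-t$ and $0<W_n-x_n<\varrho$.

With probability at least $1-m^{-2}$, the following hold within $[m,m+T)$.

- **E1.** At most $Q=\lceil(\log m)^{M+3}\rceil$ steps are marked.
- **E2.** Every $\lfloor t/(8\alpha)\rfloor$ consecutive steps contain more than $A$ indices with $W_n>1-t/2$.
- **E3.** Fewer than $A$ steps are defective.

The first two follow from Chernoff bounds. The relevant means are of order $(\log m)^{M+2}$ and $(\log m)^{M+1}$, respectively.

For **E3**, stop counting once more than $Q$ marks have appeared. The density of $W$ is at most $Mt^{M-1}$ on $[1-t,1]$. The conditional probabilities of a defect therefore sum to at most
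$$4t^MLQ+TMt^{M-1}\varrho\le m^{-\epsilon/2}.$$
Applying the union bound afresh after each defect bounds the probability of $A$ defects by $m^{-A\epsilon/2}\le m^{-3}$.

Assume **E0**–**E3**, and suppose that an excursion starts at $m$. Note that $x_m\ge1-\alpha_{m-1}$. Let $n'$ be the first time the iterate leaves $[1-t,1)$, capped at $m+T$.

**Downward movement is slow.** Suppose $m\le n<n'$ and $J_n'=1$. By **E0**, $J_{n-1}=J_n=0$. Thus $x_n\le x_{n-1}$, and Lemma 3(a) applies. By **E1** and (11), the descent over any $l$ consecutive steps in $[m,n')$ is at most
$$\alpha l+CQ\alpha\gamma^{-1/q}=\alpha l+o(\alpha L).\tag{12}$$

**A nondefective stockout ends the excursion.** Suppose one occurs at $n<n'$. Then $1-x_n\ge W_n-x_n\ge\varrho$, so (12) forces $n\ge m+2L$. The preceding $2L$ steps are unmarked. On them, (6) reads
$$d_{i+1}=(1-\beta_i)d_i+\alpha_i .$$
We always have $|d_i|\le Cm$ and $z_i\le Cm^p$. From time $n-L$ through time $n$, therefore, $0<d_i\le C\alpha/\beta=o(\varrho)$. On the last $L$ steps before $n$, this gives $r_i=\eta_i$. Hence
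$$z_n\le\eta_m^p+Cm^pe^{-(\log m)^2/2},\qquad\delta_n\ge\varrho/2 .$$
By **E0**, $J_n'=0$. Lemma 3(b) shows that the upward term in (11) is at least a positive constant times
$$m^{-\tau_1}\varrho^{\mu p-1}z_n^{-1/q}.$$
This tends to infinity by the choice of $\epsilon$, including when $\eta_m=0$. So $x_{n+1}\ge1$.

**Completion of the proof.** By **E3**, there are at most $A$ stockouts in $[m,n')$. Every other step lowers $x$ by at least $\alpha/2$. It follows that
$$n'-m\le(A+1)(2t/\alpha+2)<T,$$
so the iterate does leave $[1-t,1)$ at time $n'$.

Suppose it leaves downward. By (12), the last $\lfloor t/(8\alpha)\rfloor$ steps before $n'$ all belong to the excursion and have $x_n<1-t/2$. By **E2**, they contain more than $A$ stockouts, a contradiction. Hence $x_{n'}\ge1$. ∎

### 5.5 Proof of Proposition 1

Let $W=(U,V)$ be uniform on the three points
$$(1,\,2^{p-1}),\qquad(2,\,-1),\qquad(-3,\,1-2^{p-1}).$$
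Take $F(x,W)=x^2/2+U+xV$ on $\mathcal X=[-b,b]$, with $b=2^{-p-3}$, and start from $(0,0,1)$. Since $\mathbb EU=\mathbb EV=\mathbb E[U_+^{p-1}V]=0$, we have $S(x)=x^2/2$ and $\phi'(0)=0$. Hence $x^*=0$.

On $\mathcal X$, $|F-U|\le1/8$ and $0\le S\le1/16$. Whenever $|y_n|\le1/4$, we thus have $\delta_n\ge1/2$ for $U>0$, and $\delta_n<0$ otherwise. Apply the Azuma–Hoeffding bound of **M2**, first to $y_i$ for $n/2\le i\le n$ and then to $z_n$. The event
$$G_n=\{|y_n|\le1/4,\ z_n\ge2^{-p}/3\}$$
fails with probability smaller than every power of $1/n$. Because $|g_n|\le C\eta_n^{-(p-1)}$ always holds, its complement contributes $o(\eta_n)$ to $\mathbb E|g_n|$.

On $G_n$, we have $|g_n|\le C$, and the conditional mean of $g_n$ is
$$x_n+\frac{c}{3z_n^{1/q}}\big[(2r^{(1)})^{p-1}-(r^{(2)})^{p-1}\big],$$
where $r^{(u)}$ is the value of $r_n$ when $U=u$. Both values lie in $[1/2,4]$, and
$$2r^{(1)}-r^{(2)}=\eta_n+O(|x_n|+|y_n|).$$
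The mean value theorem gives a constant $c_0>0$ such that
$$\mathbb Eg_n\ge c_0\eta_n-C\,\mathbb E(|x_n|+|y_n|)-o(\eta_n).$$

Suppose that $\mathbb Ex_n^2=o(\eta_n^2)$. Then $\mathbb E|x_n|=o(\eta_n)$. The sequence $\bar y_n$ is a moving average of $x_i^2/2$, so $\mathbb E|\bar y_n|=o(\eta_n)$. The weight bound in **M2** gives $\mathbb E|y_n-\bar y_n|\le C\sqrt{\beta_n}=o(\eta_n)$.

For large $n$, the projection can act on $G_n$ only if $|x_n|\ge b/2$, an event of probability $o(\eta_n)$. Altogether,
$$\mathbb Ex_{n+1}-\mathbb Ex_n\le-\tfrac12c_0\alpha_n\eta_n$$
for large $n$. Since $\sum_{i=n}^{2n-1}\alpha_i\ge1/2$, summation yields $\mathbb Ex_{2n}-\mathbb Ex_n\le-c_0\eta_{2n}/4$. This contradicts $\mathbb E|x_n|=o(\eta_n)$. ∎

## References

- K. Balasubramanian, S. Ghadimi and A. Nguyen (2020). Stochastic multi-level composition optimization algorithms with level-independent convergence rates. arXiv:2008.10526.
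- A. Défossez, L. Bottou, F. Bach and N. Usunier (2022). A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*. arXiv:2003.02395.
- J. Duchi and H. Namkoong (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics* 49. arXiv:1810.08750.
- Z. Jia, G. Lan and Z. Zhang (2024). Nearly optimal $L_p$ risk minimization. arXiv:2407.15368.
- D. S. Kalogerias and W. B. Powell (2018). Recursive optimization of convex risk measures: Mean-semideviation models. arXiv:1804.00636.
- D. S. Kalogerias and W. B. Powell (2019). Zeroth-order stochastic compositional algorithms for risk-aware learning. arXiv:1912.09484.
- S. Kar (2026). Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.
- S. J. Reddi, S. Kale and S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- A. Ruszczyński (2020). A stochastic subgradient method for nonsmooth nonconvex multi-level composition optimization. arXiv:2001.10669.
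- A. Shapiro, D. Dentcheva and A. Ruszczyński (2014). *Lectures on Stochastic Programming: Modeling and Theory*, 2nd edition. SIAM.
- M. Wang, E. X. Fang and H. Liu (2017). Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming* 161.
- R. Ward, X. Wu and L. Bottou (2019). AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*.
- S. Yang, M. Wang and E. X. Fang (2018). Multi-level stochastic gradient methods for nested composition optimization. arXiv:1801.03600.
- Z. Zhang and G. Lan (2020). Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.
- Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang and Y. Yu (2019). AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*.
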